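\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Sx}{\Sigma_{xx}}
\newcommand{\Su}{\Sigma_{uu}}
\newcommand{\Sw}{\Sigma_{ww}}
\newcommand{\bb}{\bar\beta}
\newcommand{\hb}{\hat\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\large\bf SIGN RECOVERY WITH THE CORRECTED LASSO:\\[2pt]
THE EXACT THRESHOLD AND THE COST OF NON-CONVEXITY}
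\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
The corrected lasso compensates for additive measurement error by using a non-convex loss. Existing guarantees for its sign consistency are sufficient conditions. For Gaussian covariates, we give conditions that are necessary and sufficient, including the constant in the sample size. They allow general covariance matrices, any number of covariates and any sparsity $s=o(n)$, and they also cover the naive lasso. The conditions reveal a degrees-of-freedom bias, because of which the corrected lasso can need $s^{3/2}$ observations where $s\log p$ suffice in order without measurement error. We then ask whether the optimum with the correct signs is the global one. If the error covariance is proportional to that of the covariates, this holds down to the threshold for all signals exactly when the reliability ratio is at least one half. Finally, we give explicit conditions under which there is no other local optimum, and show that other local optima can exist above the threshold.
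\end{quotation}

\section{Introduction}

The lasso (Tibshirani (1996)) is often used to decide which of $p$ covariates affect a response, and in which direction. With exact measurements, it is well understood when this succeeds. An irrepresentable condition (IC) is essentially necessary (Zhao and Yu (2006)). With $s$ relevant covariates and a standard Gaussian design, the probability of recovering the signs passes from zero to one near the sample size $2s\log(p-s)$, for suitable signal strength and regularization (Wainwright (2009)).

Much less precise information is available when the covariates are measured with error. Estimation bounds were obtained by Rosenbaum and Tsybakov (2010) and Belloni et al.\ (2017) for variants of the Dantzig selector, and by Loh and Wainwright (2012) for the non-convex corrected lasso. Chen and Caramanis (2013) studied greedy selection with independent covariates. Our starting point is S{\o}rensen, Frigessi and Thoresen (2015), hereafter SFT. For fixed $p$, their Theorem 1 gives sign consistency of the naive lasso under a restrictive measurement error condition (MEC), and their Theorem 2 gives sign consistency of the corrected lasso under an IC for the corrected sample covariance. The argument for the latter constructs one critical point with the right signs, and does not compare it with other optima. Loh and Wainwright (2017) extended support recovery to high dimensions and proved uniqueness of the stationary point. Their result assumes incoherence and a restricted constraint radius, and its constants are unspecified. Datta and Zou (2017) proved sign consistency of a convex modification when $s^2\log p=o(n)$. Alrashdi et al.\ (2018) computed exact per-coordinate error rates of the naive lasso when $n$, $p$ and $s$ are proportional. To our knowledge, no sharp threshold has been found for the corrected lasso.

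We therefore ask: \emph{Exactly when does the corrected lasso have an optimum with the correct signs, and when is it the optimum that the method returns?} Section 3 answers the first question with matching necessary and sufficient conditions on population quantities. They involve the MEC in an unexpected way: the correction does not remove its influence, but multiplies it by a factor of order $s/n$. Section 4 treats the second question, first for the global optimum and then for all local optima, and gives examples in which non-convexity has a real cost. The sharp results concern Gaussian covariates. For the fixed covariates considered by SFT, we add a finite sample result that allows $p$ to grow. All proofs are in the Supplementary Material.

\section{Model Setup}

We observe $\mathbf y\in\mathbb R^n$ and $W\in\mathbb R^{n\times p}$, where
\begin{equation}
\mathbf y=X\beta^0+\boldsymbol\epsilon,\qquad W=X+U .
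\end{equation}
Except in Section 4.4, the rows of $X$ are i.i.d.\ $N(0,\Sx)$ with $\Sx$ positive definite. The rows of $U$ are i.i.d.\ $N(0,\Su)$, we have $\boldsymbol\epsilon\sim N(0,\sigma^2I)$ with $\sigma>0$, and $X,U,\boldsymbol\epsilon$ are independent. A generic observation is $(w,y)$. We put $\Sw=\Sx+\Su$ and $C_{ww}=W'W/n$. The support of $\beta^0$ is $S$, its size is $s$ with $1\le s<p$, and $\tau=\sign(\beta^0_S)$. Submatrices are written $A_{SS}$ or $A(S,S)$, vectors indexed by $S$ are padded with zeros when needed, and
\[
\ip{v,v_1}_x=v'\Sx v_1,\qquad |v|_x^2=v'\Sx v,\qquad |v|_u^2=v'\Su v .
\]

For a deterministic matrix $D$ and a deterministic $\lambda>0$, let $\Gamma=C_{ww}-D$, $\gamma=W'\mathbf y/n$ and
\begin{equation}
F(\beta)=(1/n)\|\mathbf y-W\beta\|_2^2-\beta'D\beta+2\lambda\|\beta\|_1 .
\end{equation}
Our $\lambda$ is half that of SFT. The naive lasso has $D=0$ and the corrected lasso has $D=\Su$. The regularized corrected lasso (RCL) minimizes $F$ over $\|\beta\|_1\le R$. The constrained corrected lasso (CCL) minimizes the corrected loss $F(\beta)-2\lambda\|\beta\|_1$ over the same ball. The interior local optima of the RCL, which are the subject of Theorem 2 of SFT, are the local minimizers of $F$ on $\mathbb R^p$ with $\|\beta\|_1<R$. We thus study the event
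\[
\Omega=\{F\text{ has a local minimizer }\beta\text{ with }\sign(\beta)=\sign(\beta^0)\}.
\]
The only candidate for this minimizer is the vector $\hb$ with
\[
\hb_S=\Gamma_{SS}^{-1}(\gamma_S-\lambda\tau),\qquad \hb_{S^c}=0 .
\]

All model parameters, as well as $\lambda$, may depend on $n$. Our standing assumptions are
\begin{equation}\label{standing}
s=o(n),\qquad 0\preceq D\preceq\kappa\Sw\quad\text{for a constant }\kappa<1 .
\end{equation}
For the corrected lasso we write the second one as $\Su\preceq\eta\Sx$ for a constant $\eta>0$, so that $\kappa=\eta/(1+\eta)$. There is no restriction on $p$ or on the condition number of $\Sx$. ``With high probability'' means with probability tending to one.

\section{Existence of an Optimum with the Correct Signs}

\subsection{The Threshold}

Let $\df$ be the median of $\tr\{\Gamma_{SS}^{-1}C_{ww}(S,S)\}$, the degrees of freedom of the fit on the relevant covariates. It equals $s$ for the naive lasso. In general, by Lemma \ref{good},
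\begin{equation}\label{df}
\df=(1+o(1))\tr\{(\Sw-D)_{SS}^{-1}\,\Sw(S,S)\}\asymp s .
\end{equation}
Put $\alpha=1-\df/n$ and $H=\alpha\Sw-D$. Define a deterministic vector $\bb$ supported on $S$, a dual vector $z$ and a residual variance $\rho^2$ by
\begin{gather}
\bb_S=H_{SS}^{-1}\{\alpha(\Sx\beta^0)_S-\lambda\tau\},\qquad \lambda z=\alpha\Sx\beta^0-H\bb,\\
\rho^2=E(y-w'\bb)^2=\sigma^2+|\beta^0-\bb|_x^2+|\bb|_u^2 .
\end{gather}
Then $z_S=\tau$. Factors like $\alpha$ are familiar from the debiased lasso (Javanmard and Montanari (2014), Bellec and Zhang (2022)).

\begin{definition}
The Irrepresentable Condition adjusted for Degrees of Freedom (IC-DF) holds if $\tau_j\bb_j>0$ for all $j\in S$ and $|z_j|<1$ for all $j\notin S$.
\end{definition}

We next measure the noise against the margins in this condition. With $e_j$ the $j$th coordinate vector, let
\begin{equation}\label{hj}
h_j=H_{SS}^{-1}e_j\quad(j\in S),\qquad h_j=e_j-H_{SS}^{-1}H_{Sj}\quad(j\notin S).
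\end{equation}
Under the IC-DF, define
\begin{gather*}
\cA=\Big\{\frac{-\tau_jh_j}{|\bb_j|}:j\in S\Big\}\cup\Big\{\frac{h_j}{\lambda(1-z_j)},\ \frac{-h_j}{\lambda(1+z_j)}:j\notin S\Big\},\\
\Psi=\frac{\rho}{\sqrt n}\,E\max_{a\in\cA}a'w,\qquad \psi=\frac{\rho}{\sqrt n}\max_{a\in\cA}(a'\Sw a)^{1/2}.
\end{gather*}
Thus $\psi$ describes the most difficult single covariate, while $\Psi$ accounts for all of them together.

\begin{theorem}\label{main}
Assume \eqref{standing}.
\begin{itemize}
\item[(a)] If the IC-DF holds, $\psi\to0$ and $\limsup\Psi<1$, then $P(\Omega)\to1$.
\item[(b)] If $P(\Omega)\to1$, then the IC-DF holds for all large $n$, $\psi\to0$ and $\limsup\Psi\le1$.
\item[(c)] If the IC-DF holds, $\psi=o(\Psi)$ and $\liminf\Psi>1$, then $P(\Omega)\to0$.
\end{itemize}
\end{theorem}

Only the boundary case $\limsup\Psi=1$ separates (a) from (b). Taking $D=0$ and $D=\Su$ gives sharp high-dimensional counterparts of both theorems of SFT. For independent covariates the threshold has a closed form.

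\begin{corollary}\label{iso}
Consider the corrected lasso with $\Sx=I$ and $\Su=\eta I$. Let $|\beta^0_j|=b$ on $S$ and $\lambda=tb$ for a constant $t\in(0,1)$, and let $s\to\infty$, $p-s\to\infty$ and $s=o(n)$. Put
\[
n_*=2(1+\eta)\Big\{\frac{\sigma^2}{b^2}+st^2+\eta s(1-t)^2\Big\}\max\Big\{\frac{\log(p-s)}{t^2},\frac{\log s}{(1-t)^2}\Big\}.
\]
Then $P(\Omega)\to1$ if $\liminf n/n_*>1$, and $P(\Omega)\to0$ if $\limsup n/n_*<1$.
\end{corollary}

\subsection{The Role of the Measurement Error Condition}

Let $\Pi_x=\Sx(S^c,S)\Sx(S,S)^{-1}$, and define $\Pi_w$ from $\Sw$ in the same way. The usual IC asks that $\|\Pi_x\tau\|_\infty<1$. The MEC of SFT is the equation $\Su(S^c,S)=\Pi_w\Su(S,S)$.

\begin{proposition}\label{mec}
The MEC is equivalent to $\Su(S^c,S)=\Pi_x\Su(S,S)$. Moreover,
\begin{align*}
z_{S^c}&=\Pi_w\tau-\frac{1-s/n}{\lambda}\{\Su(S^c,S)-\Pi_w\Su(S,S)\}\beta^0_S&&\text{for the naive lasso},\\
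z_{S^c}&=\Pi_x\tau+\frac{\df}{n\lambda}\{\Su(S^c,S)-\Pi_x\Su(S,S)\}\bb_S&&\text{for the corrected lasso}.
\end{align*}
\end{proposition}

For a fixed model with $\lambda\gg n^{-1/2}$ the last term is negligible, in agreement with SFT. With growing sparsity it can determine the sample size, even when all covariance matrices are well conditioned.

\begin{corollary}\label{threehalves}
Consider the corrected lasso with $\sigma=1$, $S=\{1,\dots,s\}$, $\beta^0_S=(1,2,\dots,2)'$, $\Sx=I$ and
\[
\Su=I+\tfrac12(e_{s+1}v'+ve_{s+1}'),\qquad v=s^{-1/2}(e_1+\dots+e_s).
\]
Let $s\to\infty$, $s=o(n)$ and $\log p=o(\sqrt s)$. If $\limsup n/s^{3/2}<1$, no sequence $\lambda$ gives $P(\Omega)\to1$. If $\liminf n/s^{3/2}>1$, a constant $\lambda$ does.
\end{corollary}

Here $\Pi_x=0$, and with exact measurements the lasso would need only $O(s\log p)=o(s^{3/2})$ observations.

\section{Global and Local Optima of the Corrected Lasso}

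From now on $D=\Su\preceq\eta\Sx$. Since $F$ need not be convex, the event $\Omega$ does not by itself guarantee that the method returns $\hb$.

\subsection{The Global Optimum}

Let $g=\Sx\beta^0-\Sw\bb$ be the covariance of $w$ with $y-w'\bb$, and let $G^2=g'\Sx^{-1}g$.

\begin{theorem}\label{global}
Assume the conditions of Theorem \ref{main}(a). Fix $q$ with $\limsup\Psi<q<1$, and put
\[
R_*=\frac{\rho^2/q^2-G^2}{2\eta\lambda}.
\]
With high probability, $\hb$ has the correct signs and is the unique global solution of the RCL for every $R$ with $\|\hb\|_1\le R\le R_*$.

Suppose in addition that $\Su=\eta\Sx$ and
\begin{equation}\label{half}
\sigma^2\ge\eta(\eta-1)|\bb|_x^2 .
\end{equation}
Then, with high probability, $\|\hb\|_1<R_*$. In particular, $\hb$ is the unique solution of the RCL with radius $R_*$, and of the CCL with radius $\|\hb\|_1$.
\end{theorem}

Condition \eqref{half} is automatic when $\eta\le1$, that is, when the reliability ratio $1/(1+\eta)$ is at least one half. In that range the global optimum attains the threshold of Theorem \ref{main} for every $\Sx$, $\beta^0$ and $\sigma$.

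\subsection{All Local Optima}

An iterative algorithm may stop at any local optimum. To control them all, set
\begin{equation}\label{rhostar}
\rho_*^2=\begin{cases}
\rho^2,&\text{if }\sigma^2\ge10\max(\sqrt\eta,\eta^2)\,|\beta^0|_x^2,\\[3pt]
\sigma^2+\big\{(|\beta^0-\bb|_x^2+\eta|\bb|_x^2)^{1/2}+\sqrt\eta\,|\bb|_x\big\}^2,&\text{otherwise}.
\end{cases}
\end{equation}
In both cases $\rho_*\ge\rho$.

\begin{theorem}\label{local}
Assume that the IC-DF holds, $\psi\rho_*/\rho\to0$ and $\limsup\Psi\rho_*/\rho<1$. With high probability, $F$ has exactly one local minimizer in $\mathbb R^p$, and it has the correct signs. Hence, simultaneously for all $R$, every interior local optimum of the RCL has the correct signs.
\end{theorem}

In the first case of \eqref{rhostar}, Theorems \ref{main} and \ref{local} give the exact threshold for the conclusion of Theorem 2 of SFT. When $\Su=\eta\Sx$ we always have $\rho_*\le\rho+\sqrt\eta|\bb|_x\le2\rho$. The requirement on $\Psi^2$ is then within a factor of four of the necessary one, however large $\eta$ is. In Corollary \ref{iso}, for instance, $\liminf n/n_*>4$ is enough.

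\subsection{When Non-Convexity Matters}

The next result shows that Theorems \ref{global} and \ref{local} need conditions beyond those of Theorem \ref{main}.

\begin{proposition}\label{gap}
Fix $\eta>1$ and $\sigma,a,b>0$. Let $\Sx=I$, $\Su=\eta I$, $S=\{1,\dots,s\}$, $p=\lceil e^s\rceil$ and
\[
\beta^0_S=(b,a/\sqrt s,\dots,a/\sqrt s)',\qquad\lambda=(a-\mu)/\sqrt s,
\]
where $s\to\infty$ and $\mu>0$ is a sufficiently small constant. In each case below, one can choose $n\asymp s^2$ so that the conditions of Theorem \ref{main}(a) hold and the stated event has high probability.
\begin{itemize}
\item[(a)] If $(\sigma^2+\eta b^2)(\sigma^2+\eta b^2+a^2)<\eta^2a^2b^2$, some vector has both a smaller $\ell_1$-norm and a smaller corrected loss than $\hb$. Thus $\hb$ is not a global solution of the RCL or the CCL for any radius.
\item[(b)] If $\sigma^2<\eta(\eta-1)b^2<\sigma^2+a^2$, then $F$ has a second local minimizer, which selects an irrelevant covariate.
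\end{itemize}
\end{proposition}

Here $|\bb|_x^2\to b^2+\mu^2$, and whenever $\sigma^2<\eta(\eta-1)b^2$, case (a) applies for large $a$. The factor $\eta(\eta-1)$ in \eqref{half} is therefore best possible, and so is the critical reliability ratio one half. Case (b) can be arranged for any prescribed value of $a^2+b^2=\lim|\beta^0|_x^2$ exceeding $\sigma^2/\{\eta(\eta-1)\}$. Hence the order $\eta^2$ in \eqref{rhostar} cannot be improved for large $\eta$.

\subsection{Fixed Covariates}

Now let $X$ be deterministic, as in SFT, and put $C_{xx}=X'X/n$. We assume that $\Su\preceq KI$ and that the usual restricted eigenvalue bounds hold: for all $v$,
\begin{equation}\label{re}
K^{-1}\|v\|_2^2-K\frac{\log p}{n}\|v\|_1^2\le v'C_{xx}v\le K\|v\|_2^2+K\frac{\log p}{n}\|v\|_1^2 .
\end{equation}
Let $\beta^\circ_S=\beta^0_S-\lambda C_{xx}(S,S)^{-1}\tau$ and $\nu=\sigma+\|\beta^0\|_2$.

\begin{proposition}\label{fixed}
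Suppose that $\|C_{xx}(S^c,S)C_{xx}(S,S)^{-1}\tau\|_\infty\le\theta<1$. There is a constant $C_0=C_0(K,\theta)$ with the following property. If $t\ge\log p$, $n\ge C_0(s\log p+t)$ and
\[
\min\Big\{\lambda,\ \min_{j\in S}\tau_j\beta^\circ_j\Big\}\ge C_0\nu\Big(\sqrt{\frac tn}+\frac sn\Big),
\]
then, with probability at least $1-C_0e^{-t}$, $F$ has exactly one local minimizer, and it has the correct signs.
\end{proposition}

For fixed $p$, taking $t$ to be a small multiple of $n\lambda^2$ gives the rate $1-o(\exp(-n^c))$ of SFT under their conditions on $\lambda$. The IC is now placed on the true covariates, and all interior local optima are covered.

\section{Discussion}

For Gaussian covariates, an optimum with the correct signs appears at $\Psi=1$, for both the naive and the corrected lasso. The correction leaves a bias of relative order $s/n$. This bias is invisible for fixed $p$, but it can raise the sample size to $s^{3/2}$. For proportional errors, non-convexity costs the global optimum nothing as long as the errors are no more variable than the covariates. Beyond that point, the optimum with the correct signs can exist without being global or unique.

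Some questions remain. Our necessary conditions concern deterministic $\lambda$ and interior optima. Outside the first case of \eqref{rhostar}, we bound the sample size at which all other local optima disappear, but do not determine it exactly. For fixed covariates, our constants are not sharp.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Alrashdi, A. M., Ben Atitallah, I., Al-Naffouri, T. Y. and Alouini, M.-S. (2018). Precise performance analysis of the LASSO under matrix uncertainties. arXiv:1808.04309.
\item Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. {\it Bernoulli} {\bf 28}, 713-743.
\item Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. {\it J. Roy. Statist. Soc. Ser. B} {\bf 79}, 939-956.
\item Chen, Y. and Caramanis, C. (2013). Noisy and missing data regression: Distribution-oblivious support recovery. {\it J. Mach. Learn. Res. W\&CP} {\bf 28}, 383-391.
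\item Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. {\it Ann. Statist.} {\bf 45}, 2400-2426.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. {\it Lecture Notes in Math.} {\bf 1317}, 84-106.
\item Javanmard, A. and Montanari, A. (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model: Asymptotic theory. {\it IEEE Trans. Inform. Theory} {\bf 60}, 6522-6554.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40}, 1637-1664.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. {\it Ann. Statist.} {\bf 45}, 2455-2482.
\item Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. {\it Ann. Statist.} {\bf 38}, 2620-2651.
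\item S{\o}rensen, {\O}., Frigessi, A. and Thoresen, M. (2015). Measurement error in lasso: Impact and likelihood bias correction. {\it Statist. Sinica} {\bf 25}, 809-829. arXiv:1210.5378.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. {\it Proc. 28th Conference on Learning Theory}, 1683-1709.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. Roy. Statist. Soc. Ser. B} {\bf 58}, 267-288.
\item Vershynin, R. (2018). {\it High-Dimensional Probability.} Cambridge University Press.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} {\bf 55}, 2183-2202.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\it J. Mach. Learn. Res.} {\bf 7}, 2541-2563.
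\item Zhou, L., Koehler, F., Sutherland, D. J. and Srebro, N. (2021). Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
\end{description}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and Regularity}

For linear forms $f,f_1$ in $(w,y)$, let $\mathbf f,\mathbf f_1\in\mathbb R^n$ hold their observed values. Put $\ip{f,f_1}=E(ff_1)$ and $\ip{f,f_1}_n=\mathbf f'\mathbf f_1/n$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. Coefficients that depend on the data are held fixed in $\ip{\cdot,\cdot}$. We identify $v\in\mathbb R^p$ with $w'v$, so that $\|v\|^2=|v|_x^2+|v|_u^2$. Let $\cS$ be the span of $w_S$ and $\cE$ the span of $(w_S,y)$. Deterministic orthogonal subspaces have independent samples. We write
\[
d=\beta^0-\bb,\quad\delta=\hb-\bb,\quad\bar r=y-w'\bb,\quad\hat r=\bar r-\delta,\quad\bar s=s+\log n,\quad\eps=\sqrt{\bar s/n}.
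\]
Constants $C$ depend only on $\kappa$ or $\eta$, unless stated otherwise. For any $D$, the vector $g=\Sx\beta^0-\Sw\bb$ satisfies
\begin{equation}\label{zg}
g'v=\ip{v,\bar r},\qquad\lambda z=\alpha g+D\bb .
\end{equation}

We use Gaussian concentration, the bounds on extreme singular values of Gaussian matrices, and the Bernstein and Hanson--Wright inequalities (Vershynin (2018)). We also use two comparison theorems, in which $\zeta$ and $\zeta_1$ are independent standard normal vectors.

\smallskip
\noindent\emph{Talagrand's comparison} (Vershynin (2018, Sec.\ 8.6)). Suppose a random vector $Y$ satisfies $P(|a'Y|>K\|a\|_2\sqrt t)\le C_1e^{-t}$ for all $a$ and $t\ge1$. Then $E\max_{a\in A}|a'Y|\le C_2K\,E\max_{a\in A}|a'\zeta|$ for every finite set $A$, where $C_2$ depends only on $C_1$.

\smallskip
\noindent\emph{Gordon's comparison} (Gordon (1988), Thrampoulidis et al.\ (2015)). Let $Z$ have i.i.d.\ standard normal entries, and let $\phi$ be continuous on the unit sphere. For every $t$,
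\[
P\Big(\min_{\|a\|_2=1}\{\|Za\|_2+\phi(a)\}<t\Big)\le2P\Big(\min_{\|a\|_2=1}\{\|\zeta_1\|_2-\zeta'a+\phi(a)\}\le t\Big).
\]
We write $\zeta(f)$ for the centered Gaussian process with covariance $\ip{\cdot,\cdot}$.

\begin{lemma}\label{good}
Let $B=W_S\Gamma_{SS}^{-1}W_S'/n$. Then \eqref{df} holds, and the event
\[
\cG=\big\{|\ip{f,f_1}_n-\ip{f,f_1}|\le C\eps\|f\|\|f_1\|\text{ for all }f,f_1\in\cE\big\}\cap\{|\tr B-\df|\le1\}
\]
has high probability. On $\cG$, for large $n$, $\Gamma_{SS}\succeq\frac12(1-\kappa)\Sw(S,S)$ and $\|\delta\|\le C\eps\rho$.
\end{lemma}

\begin{proof}
The first event has high probability by the singular value bounds. This gives \eqref{df} and the bound on $\Gamma_{SS}$.

In an orthonormal basis of $\cS$, the sample is a standard Gaussian matrix $Z$, and $D_{SS}$ becomes a matrix $0\preceq\tilde D\preceq\kappa I$. Then $\tr B=s+\tr\{\tilde D(Z'Z/n-\tilde D)^{-1}\}$. On the set $\|Z'Z/n-I\|_{\rm op}\le C\eps$, the resolvent identity shows that this is a $C\sqrt{s/n}$-Lipschitz function of $Z$ in Frobenius norm. A Lipschitz extension to all $Z$ has variance $O(s/n)$. So $\tr B$ is within $o_P(1)$ of a deterministic number, and hence of its median.

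Finally, \eqref{zg} and the definition of $\hb$ give
\begin{equation}\label{normal}
\ip{v,\delta}_n-v'D\delta=\ip{v,\bar r}_n-\alpha\ip{v,\bar r}\qquad(v\in\cS).
\end{equation}
Take $v=\delta$ and use $1-\alpha=O(s/n)$.
\end{proof}

\section{Karush--Kuhn--Tucker Conditions}

Every local minimizer $\beta$ of $F$ satisfies
\begin{equation}\label{kkt}
\|\gamma-\Gamma\beta\|_\infty\le\lambda,\qquad\beta'(\gamma-\Gamma\beta)=\lambda\|\beta\|_1,\qquad\beta'\Gamma\beta\ge0 .
\end{equation}
The first two are the first-order conditions. The third is the second-order condition for $t\mapsto F(t\beta)$ at $t=1$.

As in the primal-dual witness method (Wainwright (2009), Loh and Wainwright (2017)), define $\lambda\hat z=\gamma-\Gamma\hb$, so that $\hat z_S=\tau$. Put
\[
T(\beta)=\lambda(\|\beta\|_1-z'\beta),\qquad\hat T(\beta)=\lambda(\|\beta\|_1-\hat z'\beta).
\]
If $\sign(\hb_S)=\tau$, then for all $\beta$,
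\begin{equation}\label{expand}
F(\beta)-F(\hb)=(\beta-\hb)'\Gamma(\beta-\hb)+2\hat T(\beta).
\end{equation}
In that case the first-order conditions also show that every local minimizer $\beta$ satisfies
\begin{equation}\label{mono}
(\beta-\hb)'\Gamma(\beta-\hb)+\hat T(\beta)\le0 .
\end{equation}

Define the linear functional $\hat\xi(f)=\ip{f,\hat r}_n-\alpha\ip{f,\hat r}$.

\begin{lemma}\label{witness}
On $\cG$,
\begin{equation}\label{coord}
\hb_j=\bb_j+\hat\xi(h_j)\quad(j\in S),\qquad\lambda\hat z_j=\lambda z_j+\hat\xi(h_j)\quad(j\notin S).
\end{equation}
If the IC-DF holds, then on $\cG$ the inequality $\max_\cA\hat\xi<1$ implies $\Omega$, and $\Omega$ implies $\max_\cA\hat\xi\le1$.
\end{lemma}

\begin{proof}
Regard $\hat\xi$ as the vector with entries $\hat\xi(e_j)$. Then $\gamma-\Gamma\hb=\lambda z+\hat\xi-H\delta$. The rows in $S$ give $\delta_S=H_{SS}^{-1}\hat\xi_S$, and \eqref{coord} follows. By \eqref{kkt}, $\Omega$ requires $\sign(\hb_S)=\tau$ and $\|\hat z_{S^c}\|_\infty\le1$. Conversely, if the signs agree and $\|\hat z_{S^c}\|_\infty<1$, then $\hat T(\beta)$ is at least a positive multiple of $\|\beta_{S^c}\|_1$. Since $\Gamma_{SS}\succ0$, \eqref{expand} makes $\hb$ a strict local minimizer. Now use \eqref{coord} and the definition of $\cA$.
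\end{proof}

\section{Proof of Theorem \ref{main}}

We compare $\hat\xi$ with $\xi(f)=\ip{f,\bar r}_n-\ip{f,\bar r}$. The remainder is
\begin{equation}\label{rem}
\cR(f)=\hat\xi(f)-\xi(f)=\frac{\df}{n}\ip{f,\hat r}-\{\ip{f,\delta}_n-\ip{f,\delta}\}.
\end{equation}
For $\|f\|=1$, each term on the right can be of order $\rho s/n$, which exceeds the scale $\rho/\sqrt n$ of $\xi(f)$ when $s\gg\sqrt n$. The next lemma shows that the two terms cancel.

\begin{lemma}\label{cancel}
For each deterministic $f\in\cE$ with $\|f\|=1$ and each $t\ge1$,
\[
P\big(\cG\cap\{|\cR(f)|>C\rho\sqrt{\bar st}/n\}\big)\le Ce^{-t}.
\]
\end{lemma}

\begin{proof}
On $\cG$, \eqref{rem} gives $|\cR(f)|\le C\rho\bar s/n$, so we may assume $t\le\bar s$. Let $V$ consist of the elements of $\cS$ orthogonal to both $f$ and $\bar r$, and let $V_2$ be its orthogonal complement in $\cS$. Then $\dim V_2\le2$. The space $\mathcal F$ spanned by $f$, $\bar r$ and $V_2$ has dimension at most four and is orthogonal to $V$. Write $\delta=\delta_1+\delta_2$ with $\delta_1\in V$ and $\delta_2\in V_2$.

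Fix an orthonormal basis of $V$. Let $Z$ be its sample matrix, and let $\Gamma_V$ be the matrix of the quadratic form $\Gamma$ in this basis. For $v\in V$, equation \eqref{normal} reads $v'\Gamma\delta_1=\ip{v,\bar r-\delta_2}_n+v'D\delta_2$. Solving for $\delta_1$ gives
\begin{equation}\label{leave}
\ip{f,\delta_1}_n=\frac1n\mathbf f'B_V(\bar{\mathbf r}-W\delta_2)+\frac1n\mathbf f'Z\Gamma_V^{-1}Q\delta_2,\qquad B_V=\frac1nZ\Gamma_V^{-1}Z',
\end{equation}
where $Q$ is a deterministic linear map on $V_2$, induced by $D$, of norm at most one.

Condition on a value of $Z$ with $\|Z'Z/n-I\|_{\rm op}\le C\eps$, as holds on $\cG$. Then $\|B_V\|_{\rm op}\le C$, $\|B_V\|_F\le C\sqrt s$ and $\|Z\Gamma_V^{-1}Q\|_{\rm op}\le C\sqrt n$. The sample of $\mathcal F$ is independent of $Z$. Apply the Hanson--Wright, Gaussian and Bernstein tail bounds to orthonormal bases of $\mathcal F$ and $V_2$. With conditional probability at least $1-Ce^{-t}$,
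\begin{align*}
|\mathbf f'B_V\mathbf f_1-\ip{f,f_1}\tr B_V|&\le C\sqrt{\bar st}\,\|f_1\|&&\text{for all }f_1\in\mathcal F,\\
|\mathbf f'Z\Gamma_V^{-1}Qv|/n+|\ip{f,v}_n-\ip{f,v}|&\le C\sqrt{t/n}\,\|v\|&&\text{for all }v\in V_2 .
\end{align*}
Take $f_1=\bar r-\delta_2$ and $v=\delta_2$. Note that $\ip{f,\delta_1}=0$, and that $\|\delta_2\|\le C\eps\rho$ on $\cG$. Then \eqref{leave} yields
\[
\ip{f,\delta}_n-\ip{f,\delta}=\frac{\tr B_V}{n}\ip{f,\hat r}+O(\rho\sqrt{\bar st}/n).
\]
By block inversion, $B-B_V$ has rank at most two, and its norm is bounded on $\cG$. Hence $|\tr B_V-\df|\le C$ on $\cG$. Substitution in \eqref{rem} proves the lemma.
\end{proof}

Assume the IC-DF. By symmetry, $E\max_\cA|\zeta(a)|\le2E\max_\cA\zeta(a)+\max_\cA\|a\|$. By Jensen's inequality, the left side does not increase when $\cA$ is projected orthogonally onto a subspace. Split each $a\in\cA$ into its projections $a_1$ on $\cE$ and $a_2$ on $\cE^\perp$. Lemma \ref{cancel} and Talagrand's comparison give
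\[
E\big\{1_\cG\max_{a\in\cA}|\cR(a_1)|\big\}\le C\eps(\Psi+\psi).
\]
Given the sample of $\cE$, the process $\cR(a_2)=-\ip{a_2,\delta}_n$ has the law of $n^{-1/2}\|\delta\|_n\zeta(a_2)$. It therefore obeys the same bound.

Next let $a_\perp$ be the part of $a$ orthogonal to $\bar r$. Then
\[
\xi(a)=\ip{a_\perp,\bar r}_n+\ip{a,\bar r}(\|\bar r\|_n^2/\rho^2-1).
\]
The second term is $O_P(\psi)$ uniformly over $\cA$. Given $\bar{\mathbf r}$, the first has the law of $n^{-1/2}\|\bar r\|_n\zeta(a_\perp)$. Replacing $a_\perp$ by $a$ changes $\max_\cA\zeta$ by $O_P(\max_\cA\|a\|)$. By Gaussian concentration, so does replacing this maximum by its mean. Since $\|\bar r\|_n/\rho=1+O_P(\eps)$, we conclude that
\begin{equation}\label{max}
\max_\cA\hat\xi=\Psi+O_P(\eps\Psi+\psi).
\end{equation}
Together with Lemma \ref{witness}, this proves (a) and (c).

For (b), let $f$ be deterministic with $\|f\|=1$. The preceding bounds, applied to the set $\{f\}$, give $\cR(f)=o_P(\rho/\sqrt n)$. The variable $\xi(f)/\rho$ is an average of i.i.d.\ centered terms with variance in $[1,2]$ and bounded third moments. By the Berry--Esseen theorem, for every constant $K$,
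\begin{equation}\label{single}
\liminf P\{\hat\xi(f)>K\rho/\sqrt n\}>0 .
\end{equation}
If the IC-DF fails at a coordinate $j$, then \eqref{coord} shows that $\Omega\cap\cG$ forces $\hat\xi(f)\le0$ for one fixed choice of $f=\pm h_j/\|h_j\|$. If the IC-DF holds and $\psi\ge\psi_0>0$, then $\Omega\cap\cG$ forces $\hat\xi(a/\|a\|)\le\rho/(\psi_0\sqrt n)$ for a longest $a\in\cA$. By \eqref{single}, neither situation can occur along a subsequence if $P(\Omega)\to1$. Finally, (c) applied along subsequences gives $\limsup\Psi\le1$. \qed

\section{Proofs of Proposition \ref{mec} and the Corollaries}

\noindent\emph{Proposition \ref{mec}.} If a matrix $\Pi$ satisfies $\Sigma(S^c,S)=\Pi\Sigma(S,S)$ for two of the matrices $\Sigma=\Sx,\Su,\Sw$, it does so for the third. Either form of the MEC thus gives $\Pi_x=\Pi_w$, which proves their equivalence. By \eqref{zg}, $\lambda z=\alpha\Sw d-\alpha\Su\beta^0$ when $D=0$, and $\lambda z=\alpha\Sx d+(1-\alpha)\Su\bb$ when $D=\Su$. Apply the map $v\mapsto v_{S^c}-\Pi v_S$ with $\Pi=\Pi_w$ or $\Pi_x$, respectively. It removes the term in $d$, because $d$ is supported on $S$. \qed

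\smallskip
\noindent\emph{Corollary \ref{iso}.} Here $H$ is a multiple $1+o(1)$ of the identity and $z_{S^c}=0$. Also $\tau_j\bb_j\sim(1-t)b$ and $\rho^2\sim\sigma^2+sb^2\{t^2+\eta(1-t)^2\}$. The maximum of $N$ independent standard normal variables, or of their absolute values, divided by $\sqrt{2\log N}$, tends to one in $L^1$. Hence $\Psi^2\sim n_*/n$ and $\psi=o(\Psi)$. \qed

\smallskip
\noindent\emph{Corollary \ref{threehalves}.} Here $\df\sim2s$ and $\bb_j=(\alpha\beta_j^0-\lambda)/(2\alpha-1)$ on $S$. The IC-DF at $j=1$ requires $\lambda<\alpha<1$. For such $\lambda$, Proposition \ref{mec} gives $z_j=0$ for $j>s+1$ and
\[
z_{s+1}=\frac{\df}{2n\lambda\sqrt s}\sum_{j\in S}\bb_j\sim\frac{s^{3/2}}{n}\cdot\frac{2-\lambda}{\lambda}.
\]
The first claim follows from Theorem \ref{main}(b). For the second, take a constant $\lambda<1$ close to one. All margins in the IC-DF are then bounded away from zero, $\rho^2=O(s)$ and $\|h_j\|=O(1)$. Hence $\Psi^2+\psi^2=O(s\log p/n)\to0$. \qed

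\section{Two Lemmas for the Non-Convex Problem}

From here on $D=\Su\preceq\eta\Sx$ and the IC-DF holds. Then $g=\Sx d-\Su\bb$, and \eqref{zg} gives
\begin{equation}\label{zd}
\lambda z'v=\ip{d,v}_x+O(\rho\|v\|s/n)\qquad\text{uniformly in }v .
\end{equation}
Let $T_0(v)=\lambda\sum_{j\notin S}(|v_j|-z_jv_j)$, so that $0\le T_0\le T$. For every linear functional $\chi$, the definition of $\cA$ gives
\begin{equation}\label{gauge}
\sum_{j\notin S}v_j\chi(h_j)\le T_0(v)\max_\cA\chi .
\end{equation}

The first lemma is a uniform bound of the kind developed by Zhou et al.\ (2021). By using $T_0$ in place of a norm, we obtain the same constant $\Psi$ as in Theorem \ref{main}.

\begin{lemma}\label{gordon}
Let $\omega>0$ be deterministic, with $\omega\psi/\rho\to0$ and $\limsup\omega\Psi/\rho<1$. With high probability, for all $v\in\mathbb R^p$ and $c\in\mathbb R$, the form $f=w'v-cy$ satisfies
\begin{equation}\label{lower}
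(1-C\eps)\|f\|\le\|f\|_n+T_0(v)/\omega .
\end{equation}
\end{lemma}

\begin{proof}
The vector $v^\circ=\sum_{j\notin S}v_jh_j$ is the projection of $v-c\beta^0$ onto the orthogonal complement of $\cS$ in the inner product given by $H$. The norms given by $H$, $\Sw$ and $\Sx$ are equivalent up to constants, so $\|v^\circ\|\le C|v-c\beta^0|_x\le C\|f\|$. Moreover, $f-v^\circ\in\cE$. With high probability, $\zeta$ has norm at most $C\sqrt{\bar s}$ on $\cE$, $\max_\cA\zeta\le\sqrt n/\omega$, and $\|\zeta_1\|_2\ge\sqrt n-\sqrt{\bar s}$ for $\zeta_1\sim N(0,I_n)$. By \eqref{gauge}, on that event all $f$ with $\|f\|=1$ satisfy
\[
\|\zeta_1\|_2-\zeta(f)+\sqrt n\,T_0(v)/\omega\ge\sqrt n(1-C\eps).
\]
Apply Gordon's comparison, and then use positive homogeneity.
\end{proof}

Suppose that $v_{S^c}=\beta_{S^c}$ and $c>0$, and define $k\ge0$ by $T(\beta)=ck\omega^2$. Square \eqref{lower} and use $(a+b)^2\le(1+k)a^2+(1+1/k)b^2$, the case $k=0$ being immediate. This gives
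\begin{equation}\label{square}
(1-C\eps)\|f\|^2\le(1+k)\{\|f\|_n^2+cT(\beta)\}.
\end{equation}

\begin{lemma}\label{localize}
Suppose that $\rho\le1$ and that a constant $\omega>1$ satisfies the assumptions of Lemma \ref{gordon}. Let $c\in\{1/2,1\}$, and let $k_0\in(0,1/\eta)$ be a constant such that
\begin{equation}\label{II}
\limsup\Big\{\frac{G^2}{1-k_0\eta}-\omega^2-\frac{\omega^2-\rho^2}{k_0}\Big\}<0 .
\end{equation}
With high probability, no $\beta\ne\hb$ satisfies all three of \eqref{mono}, $T(\beta)\le ck_0\omega^2$ and
\begin{equation}\label{basic}
\|\Delta-c\bar r\|_n^2\le c^2\|\bar r\|_n^2+|\Delta|_u^2-2c\{T(\beta)+\alpha g'\Delta\},\qquad\Delta=\beta-\bb .
\end{equation}
\end{lemma}

\begin{proof}
We work on an event of high probability on which $\cG$ and \eqref{lower} hold and, by \eqref{max}, $\max_\cA\hat\xi\le q_0$ for a constant $q_0<1$. All $o(1)$ terms are uniform in $\beta$. Let $\beta$ satisfy the three inequalities, and write $T=T(\beta)=ck\omega^2$ with $0\le k\le k_0$.

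Apply \eqref{square} to $f=\Delta-c\bar r$, for which $\|f\|^2=|\Delta|_x^2+|\Delta|_u^2-2cg'\Delta+c^2\rho^2$. Inserting \eqref{basic}, we obtain
\[
|\Delta|_x^2-k|\Delta|_u^2+2ckg'\Delta+c^2k(k\omega^2+\omega^2-\rho^2)\le o(1)(1+|\Delta|_x^2).
\]
We have $|\Delta|_u^2\le\eta|\Delta|_x^2$, $|g'\Delta|\le G|\Delta|_x$ and $G^2\le(1+\eta)\rho^2$. Minimizing over $|\Delta|_x$ gives
\[
k\Big[\omega^2-\rho^2+k\Big\{\omega^2-\frac{G^2}{1-k_0\eta}\Big\}\Big]\le o(1).
\]
The bracket is affine in $k$. It is bounded below by a positive constant at $k=0$ and, by \eqref{II}, at $k=k_0$. Hence $k=o(1)$ and $T=o(1)$.

It remains to pass from $T=o(1)$ to $\beta=\hb$. By \eqref{coord} and \eqref{gauge}, $\hat T(\beta)\ge(1-q_0)T$. For $v=\beta-\hb$, inequality \eqref{lower} gives $\|v\|_n\ge(1-C\eps)\|v\|-T/\omega$. Since $|v|_u^2\le\kappa\|v\|^2$, it follows that $v'\Gamma v\ge\frac12(1-\kappa)\|v\|^2-CT^2$ for large $n$. Now \eqref{mono} yields
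\[
\tfrac12(1-\kappa)\|v\|^2+(1-q_0-CT)T\le0 .
\]
As $T=o(1)$, this forces $v=0$.
\end{proof}

In the next two proofs we rescale $y$, $\beta^0$, $\sigma$ and $\lambda$ by a common factor. We also assume that the bounded deterministic sequences involved converge. This is permitted, since it suffices to prove the claim along a further subsequence of any given subsequence.

\section{Proof of Theorem \ref{global}}

Rescale so that $\rho=1$. Choose constants $\omega$ and $q_1$ with $q^{-2}<q_1<\omega^2$ and $\omega\limsup\Psi<1$. Let $G_0=\lim G$. If $G_0^2\ge q_1$, then $R_*$ is eventually negative and the claim about the RCL is vacuous. Otherwise put $k_0=(q_1-G_0^2)/(\eta\omega^2)$. Then $k_0\in(0,1/\eta)$ and $G_0^2<(1-k_0\eta)\omega^2$, so \eqref{II} holds.

With high probability, $\hb$ has the correct signs and $\|\hat z\|_\infty\le1$, so that $\hat T\ge0$. Suppose that $\|\beta\|_1\le R_*$ and $F(\beta)\le F(\hb)$. Then $T(\beta)\le2\lambda R_*\le k_0\omega^2$ for large $n$. Identity \eqref{expand} gives \eqref{mono}, and also $F(\hb)\le F(\bb)$. By \eqref{zg},
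\begin{equation}\label{l1}
\lambda(\|\beta\|_1-\|\bb\|_1)=T(\beta)+\alpha g'\Delta+\bb'\Su\Delta .
\end{equation}
The inequality $F(\beta)\le F(\bb)$ is therefore exactly \eqref{basic} with $c=1$. Lemma \ref{localize} gives $\beta=\hb$.

Now let $\Su=\eta\Sx$. Then $G^2=|d-\eta\bb|_x^2$ and $|\bb|_x^2\le1/\eta$. By \eqref{zd},
\[
\rho^2-G^2=\sigma^2-\eta(\eta-1)|\bb|_x^2+2\eta\lambda\|\bb\|_1+o(1).
\]
Under \eqref{half}, this gives $\lambda R_*\ge\lambda\|\bb\|_1+(q^{-2}-1)/(2\eta)-o(1)$. On the other hand, $\lambda(\|\hb\|_1-\|\bb\|_1)=\lambda z'\delta=O(\eps)$ with high probability, by \eqref{zd} and Lemma \ref{good}. Hence $\|\hb\|_1<R_*$. Finally, any $\beta\ne\hb$ with $\|\beta\|_1\le\|\hb\|_1$ has a larger value of $F$ and no larger penalty, so its corrected loss is larger. \qed

\section{Proof of Theorem \ref{local}}

Rescale so that $\rho_*=1$, and choose a constant $\omega>1$ to which Lemma \ref{gordon} applies. We may assume that the same case of \eqref{rhostar} holds for all $n$. In either case $\sigma$, $|d|_x$ and $|\bb|_x$ are bounded. Let $\sigma_0^2$, $M$ and $A$ be the limits of their squares. By \eqref{zd}, $\ip{d,\bb}_x\ge-o(1)$. In Part 2 we find a constant $k_0\in(0,1/\eta)$ that satisfies \eqref{II} and
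\begin{equation}\label{I}
\sigma_0^2+M+A+\frac{k_0M+A/k_0}{1-k_0\eta}<(1+k_0)\omega^2 .
\end{equation}

\subsubsection*{Part 1}
By Theorem \ref{main}, $\hb$ is a local minimizer with the correct signs, with high probability. Let $\beta$ be any local minimizer, and put $c=T(\beta)/(k_0\omega^2)$. Suppose that $c\ge1/2$, and let $f=w'\beta-cy$. By \eqref{kkt},
\begin{align*}
\|f\|_n^2&=|\beta|_u^2+(1-2c)\beta'\Gamma\beta-2c\lambda\|\beta\|_1+c^2\|y\|_n^2\\
&\le|\beta|_u^2-2cT(\beta)-2c\lambda z'\beta+c^2\|y\|_n^2 .
\end{align*}
Also $\|f\|^2=|\beta|_x^2+|\beta|_u^2-2c\ip{\beta,\beta^0}_x+c^2\|y\|^2$. Inserting both in \eqref{square} with $k=k_0$, and using \eqref{zd}, we get
\[
(1-k_0\eta)|\beta|_x^2+2c\ip{\beta,k_0d-\bb}_x+k_0c^2\{(1+k_0)\omega^2-\|y\|^2\}\le o(1)(|\beta|_x^2+c^2).
\]
Divide by $c^2$ and minimize over $\beta/c$. This gives
\[
(1+k_0)\omega^2\le\sigma^2+|d+\bb|_x^2+\frac{|k_0d-\bb|_x^2}{k_0(1-k_0\eta)}+o(1).
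\]
On the right, the coefficient of $\ip{d,\bb}_x$ is $2-2/(1-k_0\eta)<0$. The inequality thus contradicts \eqref{I} for large $n$. Hence $T(\beta)<k_0\omega^2/2$.

Next, \eqref{kkt} gives $\Delta'(\gamma-\Gamma\beta)\ge\lambda(\|\beta\|_1-\|\bb\|_1)$. The left side equals $\ip{\Delta,\bar r-\Delta}_n+\Delta'\Su\beta$. By \eqref{l1}, this is \eqref{basic} with $c=1/2$. Since \eqref{mono} also holds, Lemma \ref{localize} gives $\beta=\hb$.

\subsubsection*{Part 2}
We write $t=k_0\eta$. Since $\Su\preceq\eta\Sx$, we have $\limsup G\le\sqrt M+\eta\sqrt A$.

In the first case of \eqref{rhostar}, take $t=\min(\sqrt\eta,1)/2$. As $M+A\le\liminf|\beta^0|_x^2$, the assumption on $\sigma$ implies
\[
\sigma_0^2\ge4tM+(\eta/t+2\eta^2/t^2)A .
\]
We also have $\omega^2>\sigma_0^2+M$. So \eqref{I} holds provided that
\[
\sigma_0^2\ge\frac{tM}{1-t}+\Big\{\frac\eta t+\frac{\eta^2}{t^2(1-t)}\Big\}A,
\]
which is true because $t\le1/2$. Condition \eqref{II} follows from
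\[
\limsup\frac{G^2}{1-t}\le\frac{(1+t)M+(1+1/t)\eta^2A}{1-t}\le M+4tM+\frac{3\eta^2A}{t}\le M+\sigma_0^2<\omega^2 .
\]

In the second case, choose $b>\sqrt{\eta A}$ so close to $\sqrt{\eta A}$ that $a=(M+b^2)^{1/2}$ satisfies $\sigma_0^2+(a+b)^2<\omega^2$. Take $t=b/(a+b)$. The left side of \eqref{I} is at most
\[
\sigma_0^2+(1+k_0)\frac{M+b^2/t}{1-t}=\sigma_0^2+(1+k_0)(a+b)^2<(1+k_0)\omega^2 .
\]
By the Cauchy--Schwarz inequality, $\limsup G^2/(1-t)\le(1+\eta)a(a+b)$. Since $\limsup\rho^2\le\sigma_0^2+a^2$, we have $\liminf(\omega^2-\rho^2)/k_0\ge\eta a(a+b)$. Together with $\omega^2>a(a+b)$, this gives \eqref{II}. \qed

\section{Proof of Proposition \ref{gap}}

Put $\ell=a-\mu$ and $\rho_0^2=\sigma^2+\ell^2+\eta(b^2+\mu^2)$. For a constant $\omega>\rho_0$ to be chosen, let $n=\lceil2(1+\eta)\omega^2s^2/\ell^2\rceil$. As in Corollary \ref{iso}, we find that $\bb_1\to b$, $\sqrt s\,\bb_j\to\mu$ for $2\le j\le s$, $z_{S^c}=0$, $\rho\to\rho_0$, $\psi\to0$ and $\Psi\to\rho_0/\omega<1$. So Theorem \ref{main}(a) applies.

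We describe a vector $\beta$ by the four numbers
\[
\beta_1,\qquad m=s^{-1/2}\sum_{j=2}^s|\beta_j|,\qquad v=\sum_{j=2}^p\beta_j^2,\qquad T=\lambda\|\beta_{S^c}\|_1 ,
\]
and define
\begin{align*}
L&=\sigma^2+(\beta_1-b)^2+\eta\beta_1^2+a^2-2am+(1+\eta)v,\\
\Phi&=(\sqrt L-T/\omega)^2-\eta(\beta_1^2+v)+2\ell m+2T .
\end{align*}
We need two facts.

\emph{Lower bound.} We have $\|y-w'\beta\|^2\ge L-o(1)$, and Lemma \ref{gordon} applies with any constant smaller than $\omega$. Hence $F\ge\Phi-o_P(1)$, uniformly over all $\beta$ whose four numbers lie in a fixed compact set on which $\sqrt L>T/\omega$.

\emph{Attainment.} For fixed $\beta_1$, $m\ge0$ and $T\ge0$, there is a random vector whose four numbers tend to $(\beta_1,m,m^2,T)$ and at which $F=\Phi+o_P(1)$. To construct it, put $\beta_j=m/\sqrt s$ for $2\le j\le s$. The residual $\mathbf r=\mathbf y-W_S\beta_S$ is independent of $W_{S^c}$, and $\|\mathbf r\|_2^2/n\to L$ in probability. Give the coefficient $T/(\lambda n)$ to the $n$ columns $j\notin S$ with the largest values of $W_j'\mathbf r/\|\mathbf r\|_2$. Since $\log n=o(\log p)$, all of these values are $(1+o_P(1))\sqrt{2(1+\eta)\log p}$. The component of $W_{S^c}\beta_{S^c}$ along $\mathbf r$ is thus $\sqrt n\{T/\omega+o_P(1)\}$. The components of the columns orthogonal to $\mathbf r$ are independent of the selection, and $\|\beta_{S^c}\|_2^2=O(1/s)$. They therefore contribute a vector of norm $o_P(\sqrt n)$, which proves the claim.

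\subsubsection*{Part (a)}
By Lemma \ref{good} and \eqref{expand}, $F(\hb)\to\Phi_0=\sigma^2+a^2-\mu^2$ and $\lambda\|\hb\|_1\to\ell\mu$ in probability. When $v=m^2$,
\[
\Phi-\Phi_0=(\beta_1-b)^2+(m-\mu)^2+2T(1-\sqrt L/\omega)+T^2/\omega^2 .
\]
First set $\omega=\rho_0$, and consider the curve $\beta_1=b+t\eta b$, $m=\mu-t\rho_0^2/\ell$, $T=t\rho_0^2$. Along it $\ell m+T=\ell\mu$, and
\[
\Phi-\Phi_0=t^2\{\rho_0^4/\ell^2-\rho_0^2-\eta^2b^2+2\eta\mu\rho_0^2/\ell\}+O(t^3).
\]
As $\mu\to0$, the coefficient of $t^2$ tends to $(\sigma^2+\eta b^2)(\sigma^2+\eta b^2+a^2)/a^2-\eta^2b^2<0$. Fix a small $\mu$, and then a small $t>0$ with $m>0$ and $\Phi<\Phi_0$. By continuity, we may decrease $T$ slightly and take $\omega$ slightly larger than $\rho_0$, so that
\[
\ell m+T<\ell\mu,\qquad\Phi-2(\ell m+T)<\Phi_0-2\ell\mu .
\]
The attaining vector has the required properties.

\subsubsection*{Part (b)}
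Write
\[
\Phi=(\sqrt L-T/\omega-\omega)^2+\phi-\omega^2,\qquad\phi(\beta_1,m,v)=2\omega\sqrt L-\eta(\beta_1^2+v)+2\ell m .
\]
For $t$ near one, let $b_t=tb/\{t(1+\eta)-\eta\}$ and $J(t)=t^2L(b_t,0,0)$. Then
\[
J(1)=\sigma^2+a^2+\eta b^2,\qquad J'(1)=2\{J(1)-\eta^2b^2\}\in(0,2a^2),
\]
by the assumption in (b). Choose $K>1$ with $KJ'(1)<2a^2$, and set $t=1-K\mu/a$ and $\omega^2=J(t)$. Since $\rho_0^2=J(1)-2a\mu+O(\mu^2)$, we have $\omega>\rho_0$ for small $\mu$.

At $(b_t,0,0)$ we have $\omega/\sqrt L=t$. For small $\mu$,
\[
\partial_{\beta_1}\phi=0,\qquad\partial_m\phi=2(K-1)\mu>0,\qquad\partial_v\phi=t(1+\eta)-\eta>0 .
\]
Also $\partial^2_{\beta_1}\phi\to J'(1)/J(1)>0$ as $\mu\to0$. With $T_*=\omega^2(1/t-1)>0$, the point $(b_t,0,0,T_*)$ is therefore a strict local minimizer of $\Phi$ on $\{m\ge0,v\ge0\}$. Let $\Phi_*$ be its value.

For a small constant $r>0$, consider the compact set of all $\beta\in\mathbb R^p$ with
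\[
|\beta_1-b_t|\le r,\qquad m\le r,\qquad v\le r,\qquad|T-T_*|\le r .
\]
Wherever one of these inequalities is an equality, $\Phi$ exceeds $\Phi_*$ by at least a fixed positive amount. By the lower bound, so does $F$, up to $o_P(1)$. By attainment, the set contains a vector with $F=\Phi_*+o_P(1)$. With high probability, a minimizer of $F$ over the set thus satisfies all four inequalities strictly. It is a local minimizer of $F$ on $\mathbb R^p$, and it has $T\ge T_*-r>0$. \qed

\section{Proof of Proposition \ref{fixed}}

Constants $C$ now depend only on $K$. Define $h_j$ by \eqref{hj} with $H=C_{xx}$, and put
\[
\lambda z=C_{xx}(\beta^0-\beta^\circ),\qquad\delta=\hb-\beta^\circ,\qquad\Xi=\Gamma-C_{xx},\qquad\xi=\gamma-C_{xx}\beta^0-\Xi\beta^\circ .
\]
Then $z_S=\tau$ and $\|z_{S^c}\|_\infty\le\theta$. By \eqref{re}, $v'C_{xx}v\asymp\|v\|_2^2$ for $(s+1)$-sparse $v$, so $\|h_j\|_2\le C$. Also $\|\beta^\circ\|_2\le C\nu$, since $(\beta^\circ)'C_{xx}(\beta^0-\beta^\circ)=\lambda\|\beta^\circ\|_1\ge0$.

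We have $\Xi=(X'U+U'X+U'U)/n-\Su$ and $\gamma-C_{xx}\beta^0=(U'X\beta^0+W'\boldsymbol\epsilon)/n$. Apply Gaussian and Bernstein tail bounds, with a union bound over $j$ and over a $1/4$-net of the unit sphere of $\mathbb R^S$. With probability at least $1-Ce^{-t}$,
\begin{gather*}
\|\gamma-C_{xx}\beta^0\|_\infty+\max_j|h_j'\xi|\le C\nu\sqrt{t/n},\\
\|\Xi_{SS}\|_{\rm op}+\max_j\|(\Xi h_j)_S\|_2+\|\xi_S\|_2/\nu\le C\sqrt{(s+t)/n}.
\end{gather*}
Since $\delta_S=\Gamma_{SS}^{-1}\xi_S$, the vector $\hat\xi=\xi-\Xi\delta$ satisfies $\max_j|h_j'\hat\xi|\le C\nu(\sqrt{t/n}+s/n)$. Moreover $\gamma-\Gamma\hb=\lambda z+\hat\xi-C_{xx}\delta$, so \eqref{coord} holds with $\beta^\circ$ in place of $\bb$. For large $C_0$, it follows that $\hb$ has the correct signs, that $\|\hat z_{S^c}\|_\infty\le(1+\theta)/2$, and that $\hb$ is a local minimizer.

For uniqueness, let $k$ be the integer part of a small constant times $n/\log p$. The same tail bounds and a net argument give $|v'\Xi v|\le\|v\|_2^2/(54K)$ for all $2k$-sparse $v$, with probability at least $1-Ce^{-n/C}$. Lemma 12 in the supplement of Loh and Wainwright (2012) states that a bound $|v'\Xi v|\le a\|v\|_2^2$ on $2k$-sparse vectors implies $|v'\Xi v|\le27a(\|v\|_2^2+\|v\|_1^2/k)$ for all $v$. Hence
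\begin{equation}\label{rsc}
v'\Gamma v\ge\frac{\|v\|_2^2}{2K}-C\frac{\log p}{n}\|v\|_1^2\qquad\text{for all }v .
\end{equation}
Let $\beta$ be a local minimizer. By \eqref{kkt} and \eqref{re},
\[
\lambda\|\beta\|_1+\beta'\Gamma\beta=\gamma'\beta\le C\nu\{\|\beta\|_2+\sqrt{t/n}\,\|\beta\|_1\}.
\]
For large $C_0$, both $\lambda\|\beta\|_1$ and $\beta'\Gamma\beta$ thus lie in $[0,C\nu\|\beta\|_2]$. Inserting these bounds in \eqref{rsc} gives $\|\beta\|_2\le C\nu$, and so $(\log p/n)\|\beta\|_1\le C\lambda/C_0^2$. Finally, apply \eqref{mono} and \eqref{rsc} to $v=\beta-\hb$, using $\|v\|_1^2\le2s\|v\|_2^2+2\|\beta_{S^c}\|_1^2$. We obtain
\[
\frac{\|v\|_2^2}{4K}+\lambda\Big(\frac{1-\theta}{2}-\frac{C}{C_0^2}\Big)\|\beta_{S^c}\|_1\le0 .
\]
For large $C_0$ this forces $\beta=\hb$. \qed

\end{document}
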